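\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\F}{\mathbb F_2^n}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On Expurgation of a Bipolar Sensing Matrix Based on a Random Linear Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bipolar sensing matrix is formed from the $2^n$ codewords of a random binary linear code, after discarding at most a fraction $\epsilon\le 1/2$ of the messages, chosen independently of the code. For $2^{n^\gamma}\le S\le 2^{(1-\gamma)n}$ with $\gamma>0$ fixed, the best such choice is shown to need $\Theta(Sn\min\{1/\epsilon,\log S\})$ rows for $\ell_1$-recovery of all $S$-sparse vectors. In this range, randomly discarding a small fixed fraction of the columns therefore gives the optimal order of rows, although it does not restore the RIP (Restricted Isometry Property).
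\end{abstract}

\section{Introduction}

Wadayama \cite{wadayama} proposed a $p\times m$ sensing matrix whose columns are the bipolar images of the nonzero codewords of a random binary linear code. It can be stored in $O(p\log m)$ bits. He proved that $p=O(S^2\log m)$ rows suffice for $\ell_1$-recovery of all $S$-sparse vectors. A matrix of independent signs needs only $O(S\log(m/S))$ rows, and he described the difference as a penalty for limited randomness.

The size of this penalty is now known. Up to one column, the matrix is a randomly subsampled Walsh--Hadamard matrix. Improving on \cite{RV}, \cite{bourgain} and \cite{HR}, Burstein, Iosevich and Krause \cite{BIK} proved the RIP with $O(S\log S\log(m/S))$ rows. B{\l}asiok et al.\ \cite{blasiok} had shown that below this order the kernel contains an $S$-sparse vector, provided that $S$ and $m/S$ exceed a power of $\log m$. Thus, if all codewords are used, no decoder avoids the extra factor $\log S$.

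The present paper shows that a slight expurgation of the code removes this factor, and determines how much expurgation is required. Let $n$ be the dimension of the code. Throughout, we fix $0<\gamma\le 1/2$, take $n$ sufficiently large, and assume
\begin{equation}\label{range}
2^{n^\gamma}\le S\le 2^{(1-\gamma)n}.
\end{equation}
Constants may depend on $\gamma$. The following statements hold with high probability.
\begin{itemize}
\item If a random fraction $\epsilon\in[1/n,1/4]$ of the columns is discarded, then $O(Sn/\epsilon)$ rows give stable and robust $\ell_1$-recovery (Theorem \ref{main}). The matrix is still described by $O(p\log m)$ bits.
\item If at most a fraction $\epsilon\le1/2$ is discarded, by any rule on the messages that is independent of the code, then $\Omega(Sn\min\{1/\epsilon,\log S\})$ rows are necessary for $\ell_1$-recovery (Theorem \ref{converse}).
\item The RIP needs $\Omega(Sn\log S)$ rows whenever at least half of the columns are kept (Theorem \ref{converse}).
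\end{itemize}
For fixed $\epsilon$, the first bound has the least order possible for $\ell_1$-recovery with any matrix, and the third shows that it cannot be derived from the RIP of the matrix.

The closest earlier way to remove the penalty is the small-ball method of Lecu\'e and Mendelson \cite{LM}. It applies, for example, when no four retained messages sum to zero, which leaves only $O(2^{n/2})$ codewords. Its hypothesis fails when a fixed fraction is retained, because such a set contains affine subspaces of unbounded dimension. Retaining most codewords has the advantage that a single fast Walsh--Hadamard transform applies the matrix in $O(m\log m)$ operations. For comparison, the fast transforms of \cite{AR} attain the optimal order of rows for $S$ up to about $\sqrt m$.

\section{Preliminaries}

\subsection{Notation}
Let $N\defeq2^n$. The symbol $\log$ has base 2, $a\wedge b\defeq\min\{a,b\}$, and $a_+\defeq\max\{a,0\}$. Positive constants $c,C$ depend only on $\gamma$ and may change from line to line. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in all parameters except $\gamma$.

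For $v,t\in\F$, let $\chi_v(t)\defeq(-1)^{v\cdot t}$. Let $t_1,\ldots,t_p$ be independent and uniform in $\F$, and let $T$ be the matrix with these rows. For $g:\F\to\mathbb R$, define
\[
\av g\defeq\frac1N\sum_t g(t),\qquad \av g_T\defeq\frac1p\sum_{i=1}^p g(t_i).
\]
We write $\|g\|\defeq\av{g^2}^{1/2}$, $\|g\|_T\defeq\av{g^2}_T^{1/2}$ and $\hat g(v)\defeq\av{g\chi_v}$. The norm of $g$ truncated at amplitude $\lambda$ is
\[
M_\lambda(g)\defeq\big\|\,|g|\wedge\lambda\,\big\|.
\]
For a real vector $x$ indexed by $\F$, let $f_x\defeq\sum_vx_v\chi_v$, so that $\|f_x\|=\|x\|_2$. The vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere. Finally,
\[
X\defeq\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt S\}.
\]

\subsection{Recovery and the RIP}
A matrix $\Phi$ has the {\em recovery property} of order $S$ if every $S$-sparse $x$ is the unique minimizer of $\|z\|_1$ subject to $\Phi z=\Phi x$. It has the RIP of order $S$ if, for some $\delta<1$,
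\[
(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2
\]
for all $S$-sparse $x$. Two known results will be used.

(K1) A uniformly random set of $p$ distinct rows of $(\chi_v(t))_{t,v}$ has the recovery property of order $S$ with probability $1-o(1)$ if $CSn\log S\le p\le N/2$. This follows from the RIP bound in \cite[Theorems 1.4 and 1.6]{BIK} and from \cite{candes}.

(K2) A $p\times m$ matrix with the recovery property of order $2s$ satisfies $p\ge s\ln(m/4s)/\ln9$ \cite[Theorem 10.11]{FR}.

\subsection{Probabilistic inequalities}
Besides the inequalities of Hoeffding and Bernstein, symmetrization and contraction, we need the following.

(P1) Let $Z=\sup_g(\av g-\av g_T)$ over a class of $[0,b]$-valued functions that contains $0$ and satisfies $\|g\|\le s$. By Bousquet's inequality \cite[Theorem 12.5]{BLM}, with probability at least $1-e^{-z}$,
\[
Z\le2E[Z]+s\sqrt{2z/p}+2bz/p.
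\]

(P2) For independent Poisson variables $\nu_a$, the Poincar\'e inequality \cite[Chapter 3]{BLM} states that
\[
\Var[\psi(\nu)]\le\sum_aE[\nu_a]\,E[(\nabla_a\psi)^2],
\]
where $\nabla_a\psi$ is the change in $\psi$ when $\nu_a$ increases by one.

(P3) Let $q\ge4$ be even. A sum $Z$ of $q$-wise independent indicators with $E[Z]=\mu$ satisfies \cite{BR}
\[
Prob[|Z-\mu|\ge a]\le8\big((q\mu+q^2)/a^2\big)^{q/2}.
\]

(P4) Let $Z$ be a sum of independent positive semidefinite matrices of size at most $N$ and norm at most $b$, and let $\mu$ be the norm of $E[Z]$. For $a\ge\mu$, the norm of $Z$ exceeds $a$ with probability at most $N(e\mu/a)^{a/b}$ \cite{tropp}.

The next lemma converts correlation with a weight from a small family into a lower bound on the measurements.

\begin{lemma}\label{test}
Let $\eta,B>0$ and $p\ge Sn/\eta^2$. Fix a family of at most $\exp(Sn/B^2)$ functions $\sigma:\F\to[0,B]$. With probability at least $1-2\exp(-Sn/B^2)$, all these $\sigma$ and all $x\in X$ satisfy
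\begin{equation}\label{testeq}
\av{\sigma\,(|f_x|\wedge B)}\le C(\|\sigma\|+\eta)(\|f_x\|_T+\eta).
\end{equation}
The proof is given in the Appendix.\hfill\qed
\end{lemma}

\section{Construction of sensing matrices based on expurgated codes}

\subsection{Construction of the sensing matrix}
We regard $T$ as a generator matrix, so the message $v$ has the codeword $Tv$.

\begin{definition}
For $U\subset\F$, let $\Phi(U)$ be the $p\times|U|$ matrix with entries $\chi_v(t_i)/\sqrt p$, where $1\le i\le p$ and $v\in U$. The set of discarded messages is $D\defeq\F\setminus U$.\hfill\qed
\end{definition}

If $x$ is supported on $U$, then $\|\Phi(U)x\|_2=\|f_x\|_T$. The choice $U=\F\setminus\{0\}$ gives the matrix of \cite{wadayama}. There the code is defined by $p-n$ random parity checks. Conditioned on full rank, both descriptions give a uniform code of dimension $n$. Hence, with a random choice of basis, the two ensembles differ by at most $2^{-n}+2^{n-p}$ in total variation.

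\begin{definition}
Let $\epsilon N$ be an integer. Identify $\F$ with the field of $N$ elements, and fix $\epsilon N$ of its elements, say the lexicographically first. Draw a uniform polynomial of degree less than $S$, independently of $T$. The {\em random $\epsilon$-expurgation} discards $v$ if the value of the polynomial at $v$ is one of the fixed elements.\hfill\qed
\end{definition}

The events $v\in D$ have probability $\epsilon$ and are $S$-wise independent. The generator matrix and the polynomial occupy $(p+S)n$ bits. Once $U$ is tabulated, $\Phi(U)x$ is computed by padding $x$ with zeros and reading $p$ entries of its Walsh--Hadamard transform.

The analysis has two independent parts. Expurgation forces $f_x$ to have energy of order at least $\epsilon$ after truncation at amplitude $n^3$ (Lemma \ref{spread}). Random rows detect this truncated energy without any factor $\log S$ (Lemma \ref{truncated}).

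\subsection{Effect of expurgation on amplitudes}
The following uncertainty principle uses Maurey's sampling method on level sets, as in \cite{bourgain} and \cite{HR}.

\begin{lemma}\label{spread}
Let $U$ be given by the random $\epsilon$-expurgation with $1/n\le\epsilon\le1/4$. With probability at least $1-2^{-n}$, every $x\in X$ supported on $U$ with $\|x\|_2=1/4$ satisfies $M_{n^3}(f_x)\ge c\sqrt\epsilon$.

(Proof) Let $J$ be the largest integer with $4n^24^J\le S$. For $0\le j\le J$, put $\theta_j=2^{-j}n^{-3}$ and $\ell_j=2n4^j$. Note that $\theta_J\le4/(n^2\sqrt S)$. Let $\mathcal A_j$ consist of the sets $\{v:|a(v)|>2\theta_j\}$, where $a$ is an average of $\ell_j$ functions, each zero or of the form $v\mapsto\pm n^{-3}\chi_v(t)$. Then $|\mathcal A_j|\le(2N+1)^{\ell_j}\le e^{n\ell_j}$.

For $A\in\mathcal A_j$, apply (P3) to $|A\cap D|$ with $q=2n\ell_j\le S$ and deviation $\mu/2+5q$. The failure probability is at most $8\cdot5^{-n\ell_j}$. By the union bound, with probability at least $1-2^{-n}$,
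\begin{equation}\label{hit}
|A\cap D|\ge\epsilon|A|/2-20n^24^j
\end{equation}
for all $j\le J$ and $A\in\mathcal A_j$.

Write $f_x=g+h$, where $g$ is $f_x$ clipped to $[-n^3,n^3]$. Then $\|g\|=M_{n^3}(f_x)$ and $\av{|h|}\le n^{-3}$. Thus $\hat h$ is a convex combination of the functions just described. An average of $\ell_j$ samples from this combination differs from $\hat h(v)$ by more than $\theta_j$ with probability at most $2e^{-n}<1/N$. Hence some $A_j\in\mathcal A_j$ satisfies
\[
\{|\hat h|>3\theta_j\}\subset A_j\subset\{|\hat h|>\theta_j\}.
\]
Let $I=\{|\hat h|>3\theta_J\}$. Since $\hat h=-\hat g$ on $D$ and $|\hat h|\le\theta_0$ everywhere,
\[
\sum_j\theta_j^2|A_j\cap D|\le\tfrac43\|g\|^2,\qquad
\sum_j\theta_j^2|A_j|\ge\tfrac1{36}\|\hat h_I\|_2^2.
\]
Together with (\ref{hit}), these give
\begin{equation}\label{spreadeq}
\tfrac43\|g\|^2\ge\tfrac{\epsilon}{72}\|\hat h_I\|_2^2-20n^{-3}.
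\end{equation}
Taking the inner product of $x=\hat g+\hat h$ with $x$, we obtain
\[
\tfrac1{16}\le\tfrac14\|g\|+\tfrac14\|\hat h_I\|_2+3\theta_J\sqrt S.
\]
So either $\|g\|\ge1/10$, or $\|\hat h_I\|_2\ge1/8$. In the latter case, (\ref{spreadeq}) and $\epsilon\ge1/n$ prove the claim.\hfill\qed
\end{lemma}

\subsection{Analysis based on short descriptions of supports}
To apply Lemma \ref{test}, we need a weight with a short description that follows $|f_x|$. We first construct a very simple weight. If it has small norm, we show that a small sample of the coordinates of $x$ determines a set, not much larger than $S$, that carries most of $x$. Sampling inside that set is then cheap, and yields a second weight. The use of a small sample to specify a containing set follows the idea of the container method \cite{BMS}, \cite{ST}.

Set
\[
\kappa\defeq\gamma/2,\qquad Q\defeq\exp(n^\kappa),\qquad W\defeq Q^2.
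\]
By (\ref{range}), any fixed power of $n$ is eventually below $Q$, and any fixed power of $Q$ is eventually below $S$. For an amplitude $\lambda\in[1/n,n^3]$ and for $w\ge0$, define
\begin{align*}
\varphi(w,y)&\defeq2w\sin\frac y{w+\lambda},\\
u(w,y)&\defeq1-\frac{2w}{w+\lambda}\cos\frac y{w+\lambda}.
\end{align*}
Thus $u$ is the derivative of $y-\varphi(w,y)$ with respect to $y$. We have
\begin{equation}\label{phibound}
|\varphi(w,y)|\le2(w\wedge|y|)\le2(w-\lambda)_++2(|y|\wedge\lambda).
\end{equation}
Also, $\cos\theta\ge1-|\theta|$ gives
\begin{equation}\label{ubound}
(w+\lambda)\,u(w,y)\le2|y|-(w-\lambda).
\end{equation}

The next lemma chooses a function $w$ that makes all Fourier coefficients of this derivative small. This is analogous to the use of divergence-free estimators in message passing \cite{MP}. The proof is a boosting argument of the kind used in \cite{TTV}.

\begin{lemma}\label{scale}
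For each $\lambda\in[1/n,n^3]$ there is a family $\mathcal W_\lambda$ of at most $\exp(W^{10})$ functions $w:\F\to[0,W]$ with the following property. If $\|f\|\le1$, then some $w\in\mathcal W_\lambda$ satisfies
\begin{equation}\label{flat}
\max_s|\av{u(w,f)\chi_s}|\le2/W
\end{equation}
and, with $\sigma=(w-\lambda)_+$,
\begin{equation}\label{calib}
\|\sigma\|^2\le2\av{\sigma\,(|f|\wedge W)}+1/W.
\end{equation}
(Proof) Let $\tilde f$ be $f$ clipped to $[-W/4,W/4]$. Extend $u$ by $u(r,y)=1$ for $r<0$. Then $|u|\le3$. For $|y|\le W/4$, the Lipschitz constant of $u$ in $r$ is at most $2/\lambda+W/(2\lambda^2)\le W^2$. Consider the potential
\[
\Psi(w)\defeq\Big\langle\int_0^wu(r,\tilde f)\,dr\Big\rangle.
\]
By (\ref{ubound}), $u(r,y)\le0$ for $r\ge\lambda+2|y|$. Therefore $\Psi\le3(\lambda+2)\le W$, and clipping $w$ to $[0,W]$ never decreases $\Psi$.

Start from $w=0$, where $\Psi=0$. The allowed directions $\psi$ are the $2N$ functions $\pm\chi_s$ and the function $-(w-\lambda)_+(w+\lambda)$. All satisfy $|\psi|\le W^2$. If one of them has $\av{\psi\,u(w,\tilde f)}\ge1/W$, replace $w$ by $w+W^{-7}\psi$, clipped to $[0,W]$. The potential increases by at least
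\[
W^{-7}W^{-1}-\tfrac12W^2(W^{-7}W^2)^2=\tfrac12W^{-8}.
\]
So the process stops within $2W^9$ steps. Its result is determined by the sequence of choices among the $2N+1$ directions. Let $\mathcal W_\lambda$ contain the results of all such sequences. Their number is at most $(2N+2)^{2W^9}\le\exp(W^{10})$.

At termination, $|\av{u(w,\tilde f)\chi_s}|<1/W$ for all $s$. Since $f\ne\tilde f$ on at most a fraction $16/W^2$ of the points, (\ref{flat}) follows. Termination in the last direction and (\ref{ubound}) give
\[
-1/W<\av{\sigma(w+\lambda)u(w,\tilde f)}\le2\av{\sigma|\tilde f|}-\|\sigma\|^2,
\]
which implies (\ref{calib}).\hfill\qed
\end{lemma}

Let $X_0$ be the set of vectors in $X$ whose coordinates are multiples of $N^{-2}$. The following lemma is the central step.

\begin{lemma}\label{container}
Let $\lambda\in[1/n,n^3]$ and $k\defeq S/(\lambda^2n^\kappa)$. There is a family $\mathcal Y_\lambda$ of at most $\exp(Ckn)$ subsets of $\F$, each of size at most $SQ^5$, with the following property. If $x\in X_0$ and $w\in\mathcal W_\lambda$ satisfy (\ref{flat}) with $f=f_x$, then some $Y\in\mathcal Y_\lambda$ satisfies
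\begin{equation}\label{captured}
\|x-x_Y\|_2\le\|\varphi(w,f)\|+3/n.
\end{equation}
(Proof) We construct $Y$ at random. Note that $n^{-2}\le S/k\le n^7$.

{\em Step 1: an unbiased estimator.} Write $x=x'+x''$, where $x'$ consists of the coordinates of magnitude greater than $Q/\sqrt S$. There are at most $S/Q\le k$ of them. Put
\[
\pi_a=|x''_a|/\sqrt S,\qquad b_a=\mathrm{sgn}(x_a)\sqrt S/k.
\]
Then $\sum_a\pi_a\le1$ and $\pi_a\le Q/S$. Let $\nu_a$ be independent Poisson variables with means $k\pi_a$, so that $E[\nu_ab_a]=x''_a$. With $\omega=1/(w+\lambda)$ and $\mathrm i=\sqrt{-1}$, define the random functions
\begin{align*}
R&=\exp(\mathrm i\omega f_{x'})\prod_a(1+\mathrm i\omega b_a\chi_a)^{\nu_a},\\
g_0&=f_{x'}+\sum_a\nu_ab_a\chi_a-2w\,\mathrm{Im}\,R,\\
g_1&=1-2w\omega\,\mathrm{Re}\,R,\qquad g_2=2w\omega^2\,\mathrm{Im}\,R.
\end{align*}
A Poisson variable $\nu$ of mean $\mu$ satisfies $E[z^\nu]=e^{\mu(z-1)}$. Hence, at every point,
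\[
E[R]=e^{\mathrm i\omega f},\qquad E[|R|^2]\le e^{S/(k\lambda^2)}=Q.
\]
It follows that
\[
E[g_0]=h\defeq f-\varphi(w,f),\qquad E[g_1]=u(w,f).
\]
Since $w\omega\le1$ and $\omega\le n$, we also have $E\|g_1\|^2\le10Q$ and $E\|g_2\|^2\le4n^2Q$.

{\em Step 2: variances.} Increasing $\nu_a$ by one adds $\mathrm i\omega b_a\chi_aR$ to $R$. Thus $\nabla_ag_j=b_a\chi_ag_{j+1}$ for $j=0,1$, and (P2) gives
\begin{equation}\label{poincare}
\Var[\hat g_j(v)]\le\frac Sk\sum_a\pi_aE[\hat g_{j+1}(v+a)^2].
\end{equation}
Let $\xi_s=E[\hat g_1(s)^2]$. Parseval's identity gives $\sum_s\xi_s\le10Q$. From (\ref{flat}) and (\ref{poincare}) with $j=1$,
\begin{equation}\label{xismall}
\xi_s\le\frac4{W^2}+n^7\cdot\frac QS\cdot4n^2Q\le5Q^{-4}.
\end{equation}
Put $q_v=\sum_a\pi_a\xi_{v+a}$. Then (\ref{poincare}) with $j=0$ gives $\Var[\hat g_0(v)]\le n^7q_v$. Since $\|h\|\le3$, we get $E\|g_0\|^2\le9+10n^7Q\le Q^2$.

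{\em Step 3: the set $Y$.} Let $\theta=1/(n^2\sqrt S)$. Take further independent Poisson variables $\nu'_s$ with means $Q^3\xi_s$. These means are at most 1 by (\ref{xismall}). Define $Y=Y_1\cup Y_2$, where
\begin{align*}
Y_1&=\{v:|\hat g_0(v)|\ge\theta\},\\
Y_2&=\{a+s:\nu_a>0,\ \nu'_s>0\}.
\end{align*}
We claim that
\begin{equation}\label{miss}
|\hat h(v)|\ge2\theta\ \Longrightarrow\ Prob[v\notin Y]\le n^{11}/Q.
\end{equation}
If $q_v\le1/(QS)$, Chebyshev's inequality gives $Prob[v\notin Y_1]\le n^7q_v/\theta^2\le n^{11}/Q$.

Otherwise, consider $Z=\sum_a\nu_a\nu'_{v+a}$. Its terms are independent, and its mean is $\mu=kQ^3q_v>kQ^2/S$. A product of independent Poisson variables with means $\alpha,\beta$ has variance $\alpha\beta(1+\alpha+\beta)$. Therefore $\Var[Z]\le\mu(2+kQ/S)$, and
\[
Prob[v\notin Y_2]=Prob[Z=0]\le\frac{2S}{kQ^2}+\frac1Q\le\frac2Q.
\]
This proves (\ref{miss}).

{\em Step 4: selection and counting.} Let $L$ be the sum of $x_v^2$ over those $v\notin Y$ with $|\hat h(v)|\ge2\theta$. The four quantities
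\[
\sum_a\nu_a,\qquad\sum_s\nu'_s,\qquad|Y_1|,\qquad L
\]
have expectations at most $k$, $10Q^4$, $n^4Q^2S$ and $n^{11}/Q$, respectively. By Markov's inequality, there is an outcome in which each is at most five times its bound. For this outcome, $|Y|\le5n^4Q^2S+250kQ^4\le SQ^5$ and $L\le n^{-2}$.

Let $I=\{v:|\hat h(v)|<2\theta\}$. Since $x-\hat h$ is the Fourier transform of $\varphi(w,f)$,
\[
\|x_I\|_2^2\le2\theta\sqrt S+\|x_I\|_2\,\|\varphi(w,f)\|.
\]
Hence $\|x_I\|_2\le\|\varphi(w,f)\|+\sqrt2/n$. Together with $L\le n^{-2}$, this gives (\ref{captured}).

The set $Y$ is determined by $w$, by $x'$, by a list of at most $5k$ signed elements of $\F$, and by a list of at most $50Q^4$ further elements. Each of the at most $k$ nonzero coordinates of $x'$ takes $O(n)$ bits to specify. The total is $O(kn+W^{10}+Q^4n)=O(kn)$ bits. Let $\mathcal Y_\lambda$ contain all sets of size at most $SQ^5$ that arise from such data.\hfill\qed
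\end{lemma}

We now raise the truncation level from $1/n$ to $n^3$ in a bounded number of steps. No expurgation is involved here.

\begin{lemma}\label{truncated}
Let $1/n\le\eta\le1$ and $p\ge Sn/\eta^2$. With probability at least $1-2^{-n}$, every $x\in X$ satisfies
\[
M_{n^3}(f_x)\le C(\|f_x\|_T+\eta).
\]
(Proof) Rounding the coordinates toward zero changes $f_x$ by at most $1/N$ at each point, so we may assume $x\in X_0$. Write $f=f_x$. Fix $\lambda\in[1/n,n^3]$ and put $B=\lambda n^{\kappa/4}$. We show that, with probability at least $1-4e^{-S/W^2}$, every $x\in X_0$ satisfies
\begin{equation}\label{step}
M_B(f)\le C\Delta,\qquad\Delta\defeq M_\lambda(f)+\|f\|_T+\eta.
\end{equation}
Since $M_{1/n}(f)\le\eta$, at most $16/\kappa+1$ applications of (\ref{step}) prove the lemma.

We use Lemma \ref{test} for two families, neither of which depends on $T$. The first is $\{(w-\lambda)_+:w\in\mathcal W_\lambda\}$, with amplitude bound $W$. It is small enough because $W^{10}\le Sn/W^2$.

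For the second, let $\ell=\lceil S\sqrt n/\lambda^2\rceil$. Take all functions
\[
\sigma'=(|f'|-\lambda)_+\wedge B,
\]
where, for some $Y\in\mathcal Y_\lambda$, the function $f'$ is an average of $\ell$ members of $\{0\}\cup\{\pm\sqrt S\chi_v:v\in Y\}$. For each $Y$, the number of averages is at most
\[
\binom{2|Y|+\ell}{\ell}\le\big(e(1+2|Y|/\ell)\big)^\ell\le Q^{6\ell}.
\]
Since $\kappa\le1/4$, the natural logarithm of the size of this family is at most
\[
Ckn+6\ell n^\kappa\le\frac{CS}{B^2}\big(n^{1-\kappa/2}+n^{7/8}\big)\le\frac{Sn}{B^2}.
\]
As $B\le W$, (\ref{testeq}) holds for both families with the stated probability.

Given $x$, choose $w$ by Lemma \ref{scale}. By (\ref{calib}) and (\ref{testeq}), $\sigma=(w-\lambda)_+$ satisfies $\|\sigma\|^2\le C(\|\sigma\|+\eta)\Delta$. Hence $\|\sigma\|\le C\Delta$, and (\ref{phibound}) gives $\|\varphi(w,f)\|\le C\Delta$. Lemma \ref{container} now provides $Y$ such that $y=x_Y$ satisfies
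\[
\|f-f_y\|=\|x-y\|_2\le C\Delta.
\]
Since $\|y\|_1\le\sqrt S$, sampling and Hoeffding's inequality give an average $f'$ as above with $|f'-f_y|\le\lambda$ outside a set $\Omega$ of density at most $2e^{-\sqrt n/2}\le\eta^2/B^2$. Outside $\Omega$, the corresponding weight satisfies
\begin{equation}\label{sandwich}
\sigma'\le|f_y|\wedge B\le\sigma'+(|f_y|\wedge2\lambda).
\end{equation}
The left inequality and (\ref{testeq}) imply
\begin{align*}
\|\sigma'\|^2&\le\av{\sigma'(|f|\wedge B)}+\|\sigma'\|\,\|f-f_y\|+\eta^2\\
&\le C(\|\sigma'\|+\eta)\Delta.
\end{align*}
Thus $\|\sigma'\|\le C\Delta$. The right inequality in (\ref{sandwich}) then gives
\[
M_B(f)\le\|\sigma'\|+2M_\lambda(f)+3\|f-f_y\|+\eta\le C\Delta,
\]
which is (\ref{step}).\hfill\qed
\end{lemma}

Combining the two parts gives our main result.

\begin{theorem}\label{main}
Assume (\ref{range}) with $n$ sufficiently large. Let $U$ be given by the random $\epsilon$-expurgation with $1/n\le\epsilon\le1/4$, and let $\Phi=\Phi(U)$. If
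\[
p\ge CSn/\epsilon,
\]
then, with probability at least $1-2^{1-n}$, every $x\in\mathbb R^U$ satisfies
\begin{equation}\label{width}
\|x\|_2\le\frac C{\sqrt\epsilon}\|\Phi x\|_2+\frac{\|x\|_1}{4\sqrt S}.
\end{equation}
On this event, suppose that $\|s-\Phi x_0\|_2\le\zeta$ and that $x^\sharp$ minimizes $\|z\|_1$ subject to $\|s-\Phi z\|_2\le\zeta$. Then, for every set $I$ of at most $S$ coordinates,
\begin{equation}\label{error}
\|x^\sharp-x_0\|_2\le\frac{\|x_0-(x_0)_I\|_1}{\sqrt S}+\frac{C\zeta}{\sqrt\epsilon}.
\end{equation}
In particular, $\Phi$ has the recovery property of order $S$.

(Proof) Let $c_1\le1$ and $C_1\ge1$ be the constants of Lemmas \ref{spread} and \ref{truncated}. Put $\eta=c_1\sqrt\epsilon/(2C_1)$, which is at least $1/n$ for large $n$. If $p\ge Sn/\eta^2$, both conclusions hold with probability at least $1-2^{1-n}$.

Inequality (\ref{width}) is trivial if $\|x\|_1\ge4\sqrt S\|x\|_2$. Otherwise, scale $x$ so that $\|x\|_2=1/4$. Then $x\in X$, and
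\[
c_1\sqrt\epsilon\le M_{n^3}(f_x)\le C_1(\|\Phi x\|_2+\eta).
\]
Thus $\|\Phi x\|_2\ge\eta=4\eta\|x\|_2$, which proves (\ref{width}).

For $x=x^\sharp-x_0$, feasibility gives $\|\Phi x\|_2\le2\zeta$, and minimality gives
\[
\|x\|_1\le2\sqrt S\|x\|_2+2\|x_0-(x_0)_I\|_1.
\]
Substitution in (\ref{width}) yields (\ref{error}).\hfill\qed
\end{theorem}

\subsection{Converse analysis}
We next show that the factor $1/\epsilon$ is necessary until it reaches $\log S$. Let $d=\lfloor\log S\rfloor$ and $K=2^d$. For a $d$-dimensional subspace $V\subset\F$ and $-1/(K-1)\le\alpha\le8/K$, define
\[
\rho_V\defeq1+\alpha\sum_{s\in V\setminus\{0\}}\chi_s=1-\alpha+\alpha K1_{V^\perp}.
\]
This is a probability density with respect to the uniform measure. In the {\em planted ensemble}, $V$ is uniform and, given $V$, the rows $t_i$ are independent with density $\rho_V$. The following lemma is a variant of the second moment computation of \cite{blasiok}.

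\begin{lemma}\label{planted}
If $p\le\gamma Kdn/200$, the distributions of $T$ in the planted and uniform ensembles have total variation distance $o(1)$. The proof is given in the Appendix.\hfill\qed
\end{lemma}

Expurgation destroys the sparse kernel vectors found in \cite{blasiok}. To prove part (a) below, we replace their missing coordinates by a Riesz product on the remaining columns, at a small cost in $\ell_1$-norm.

\begin{theorem}\label{converse}
Assume (\ref{range}).

(a) Let $0\le\epsilon\le1/2$, and fix any $U$ with $|U|\ge(1-\epsilon)N$. If
\[
p\le cSn\min\{1/\epsilon,\log S\},
\]
then, with probability $1-o(1)$, $\Phi(U)$ does not have the recovery property of order $S$.

(b) If $p\le cSn\log S$, then, with probability $1-o(1)$, there is no $U$ with $|U|\ge N/2$ for which $\Phi(U)$ has the RIP of order $S$.

(Proof) Take $c\le\gamma/800$, so that Lemma \ref{planted} applies.

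(a) If $\epsilon>\gamma/8$, the claim follows from (K2) for small $c$. Assume $\epsilon\le\gamma/8$.

We first show that small residuals can be interpolated. Let $\phi_i=(\chi_v(t_i))_{v\in D}$. In the uniform ensemble, the matrices $\phi_i\phi_i^{\top}/N$ have norm at most $\gamma/8$, and their mean is $1/N$ times the identity. By (P4), their sum has norm greater than $1/2$ with probability at most $N(2ep/N)^{4/\gamma}\le1/N$, since $p\le n^2N^{1-\gamma}$. Distinct rows of $(\chi_v(t))_{t,v}$ are orthogonal and have squared norm $N$. So, outside this event, the distinct sampled rows restricted to $U$ have a Gram matrix with all eigenvalues at least $N/2$. (If $D$ is empty, this is immediate.) Consequently, for every function $r$ there is $z'$ supported on $U$ with $f_{z'}(t_i)=r(t_i)$ for all $i$ and
\begin{equation}\label{interp}
\|z'\|_1^2\le N\|z'\|_2^2\le2\sum_ir(t_i)^2.
\end{equation}

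By Lemma \ref{planted}, we may now work in the planted ensemble with $\alpha=-1/(K-1)$, where (\ref{interp}) still holds with probability $1-o(1)$. Condition on $V$ and write $\rho=\rho_V$. Then $\rho\le2$, $\|\hat\rho\|_1=2$, and no $t_i$ lies in $V^\perp$.

Choose a coset $V_0$ of $V$ with $|V_0\cap D|\le\epsilon K$. Let $x$ be the indicator vector of $V_0\cap U$. It is $S$-sparse, and $\|x\|_1\ge K/2$. Put
\[
a\defeq\frac4K\sum_{v\in V_0\cap D}\chi_v.
\]
The sum of $\chi_v$ over $V_0$ vanishes outside $V^\perp$, so
\begin{equation}\label{target}
f_x(t_i)=-Ka(t_i)/4\qquad(1\le i\le p).
\end{equation}
Moreover, $|a|\le\|\hat a\|_1\le1$ and $\av{\rho a^2}\le32\epsilon/K$.

Let $U'=U\setminus V_0$, so that $|U'|\ge N/2$. Define a nonnegative vector supported on $U'$ by
\[
z_v\defeq\frac1{|U'|}\prod_{i=1}^p\big(1+a(t_i)\chi_v(t_i)\big),
\]
and put $Z=\|z\|_1$ and $r=f_z-Za$. The Fourier transform of $\rho a$ is supported on $V_0$. Therefore $E[Z]=1$ and, for $v,v'\in U'$,
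\[
\av{\rho(1+a\chi_v)(1+a\chi_{v'})}=1+\av{\rho a^2\chi_{v+v'}}.
\]
This number is nonnegative and equals 1 unless $v+v'\in V$. Its powers up to the $p$-th are at most
\[
\exp(32\epsilon p/K)\le e^{64cn}\le N^{\gamma/2}.
\]
Hence $\Var[Z]\le KN^{\gamma/2}/|U'|=o(1)$.

Next, $r(t_j)=\sum_vz_v(\chi_v(t_j)-a(t_j))$, and
\[
(\chi_v-a)(1+a\chi_v)=\chi_v(1-a^2).
\]
Let $g=\rho(1-a^2)^2$. The Fourier $\ell_1$-norm is submultiplicative, so $\|\hat g\|_1\le8$. Separating row $j$ from the other rows gives
\[
E[r(t_j)^2]\le\frac{N^{\gamma/2}}{|U'|^2}\sum_{v,v'\in U'}|\hat g(v+v')|\le16N^{\gamma/2-1}.
\]
The sum over $j$ is $o(1)$. Thus, with probability $1-o(1)$, we have $Z=1+o(1)$, and (\ref{interp}) gives $z'$ with $\|z'\|_1=o(1)$. By (\ref{target}), the vector
\[
-\frac K{4Z}(z-z')
\]
has the same measurements as $x$. It is supported on $U$, and its $\ell_1$-norm is at most $(1+o(1))K/4<\|x\|_1$. So $x$ is not recovered.

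(b) It suffices to find a $d$-dimensional $V$ such that $V^\perp$ contains at least $4p/K$ rows. Indeed, any $U$ with $|U|\ge N/2$ meets some coset of $V$ in a set $A$ with $K/2\le|A|\le S$. The indicator $x$ of $A$ has $|f_x|=|A|$ on $V^\perp$, and hence
\[
\|\Phi(U)x\|_2^2\ge4|A|^2/K\ge2\|x\|_2^2.
\]
If $4p/K\le n-d$, such a $V$ always exists, because any $n-d$ rows lie in a subspace of dimension $n-d$. Otherwise $p/K\ge\gamma n/4$. In the planted ensemble with $\alpha=8/K$, each row lies in $V^\perp$ with probability at least $8/K$. Chebyshev's inequality and Lemma \ref{planted} finish the proof.\hfill\qed
\end{theorem}

\begin{corollary}
Assume (\ref{range}), let $0\le\epsilon\le1/2$, and put
\[
p^*\defeq Sn\min\{1/\epsilon,\log S\}.
\]
Consider the event that $|U|\ge(1-\epsilon)N$ and $\Phi(U)$ has the recovery property of order $S$. If $p\ge Cp^*$, it has probability $1-o(1)$ for some random $U$ independent of $T$. If $p\le cp^*$, it has probability $o(1)$ for every such $U$.

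(Proof) The second claim follows from Theorem \ref{converse}(a) by conditioning on $U$. For the first, suppose that $\epsilon\ge4/\log S$. Apply Theorem \ref{main} with a power of two in $(\epsilon/4,\epsilon/2]$ as the discarded fraction. By Chebyshev's inequality, $|D|\le\epsilon N$ with probability $1-o(1)$.

If $\epsilon<4/\log S$, take $U=\F$. Among the first $\lceil Cp^*\rceil=o(N)$ rows, at least half are distinct with probability $1-o(1)$. Given its size, the set of distinct rows is uniform, so (K1) applies. Further rows preserve the recovery property.\hfill\qed
\end{corollary}

\section{Concluding remarks}

In the range (\ref{range}), the compact representation of \cite{wadayama} is compatible with the optimal order of measurements. Discarding about one percent of the codewords, at a cost of $Sn$ additional stored bits, reduces the number of rows from order $S\log S\log m$ to order $S\log m$. Among rules independent of the code, a discarded fraction bounded away from zero is also necessary for this. The RIP does not reflect the improvement.

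The results are asymptotic, and the constants obtained in Theorem \ref{main} are large. The proof uses the lower bound on $S$ in (\ref{range}) and gives no conclusion for smaller sparsity. Theorem \ref{converse}(a) does not cover a rule that inspects the generator matrix before discarding messages. Whether such a rule can improve on the factor $1/\epsilon$ is left open.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{test}}
Fix $\sigma$, let $g_x=\sigma\,(|f_x|\wedge B)$, and put $Z=\sup_{x\in X}(\av{g_x}-\av{g_x}_T)$. The value $g_x(t_i)$ is the image of $\sigma(t_i)f_x(t_i)$ under the 1-Lipschitz map $y\mapsto|y|\wedge B\sigma(t_i)$. With independent uniform signs $s_i$, symmetrization and contraction give
\begin{align*}
E[Z]&\le\frac{2\sqrt S}pE\Big[\max_v\Big|\sum_is_i\sigma(t_i)\chi_v(t_i)\Big|\Big]\\
&\le2\|\sigma\|\sqrt{2S\ln(2N)/p}\le4\eta\|\sigma\|.
\end{align*}
Let $z=2Sn/B^2$, so that $B^2z/p\le2\eta^2$. We have $0\le g_x\le B^2$ and $\|g_x\|\le B\|\sigma\|$. By (P1), and by Bernstein's inequality for $\sigma^2$, both
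\[
Z\le10\eta\|\sigma\|+4\eta^2,\qquad\|\sigma\|_T^2\le2\|\sigma\|^2+4\eta^2
\]
hold with probability at least $1-2e^{-z}$. Since $\av{g_x}\le\|\sigma\|_T\|f_x\|_T+Z$, they imply (\ref{testeq}). A union bound over $\sigma$ completes the proof.\hfill\qed

\subsection*{Proof of Lemma \ref{planted}}
Let $L=E_V[\prod_i\rho_V(t_i)]$ be the likelihood ratio. It suffices to show that $E[L^2]\le1+o(1)$ in the uniform ensemble. Take independent $V,V'$ and let $j=\dim(V\cap V')$. Then
\begin{align*}
E[L^2]&=E\big[(1+\alpha^2(2^j-1))^p\big]\\
&\le E\big[\exp(0.32\gamma dn2^{j-d})\big].
\end{align*}
Let $j_0=d-\lceil3\log n\rceil$. The cases $j<j_0$ contribute at most $e^{1/n}$.

The space $V$ has at most $4\cdot2^{j_0(d-j_0)}$ subspaces of dimension $j_0$. Each lies in $V'$ with probability at most $2^{-j_0(n-d)}$. By (\ref{range}), $j_0=(1-o(1))d$ and $n-d\ge\gamma n$. Hence $Prob[j\ge j_0]\le2^{-\gamma dn/2}$ for large $n$. These cases contribute at most $2^{-\gamma dn/2}e^{0.32\gamma dn}=o(1)$.\hfill\qed

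\end{document}
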